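\documentclass[aps,twocolumn,prx]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\prob}[1]{\Pr\left\lbrace #1 \right\rbrace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pm}{P_{\max}}

\begin{document}

\title{When Correlations Become Detectable:\\
A Short Proof for the Random Hierarchy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Random Hierarchy Model, the correlations between a small part of the
input and the class label rise above the sampling noise at
$P_c\simeq n_c m^L$ training data, where $n_c$ is the number of classes, $m$
the number of synonyms and $L$ the depth. The original proof computes the
joint statistics of the composition rules and propagates them through two
coupled sets of moments. We replace this calculation with one symmetry:
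exchanging two rules leaves the ensemble unchanged. It follows that each
level multiplies the mean squared difference between two likelihoods by the
same explicit factor. This gives signal, noise and threshold exactly for the
connected correlations, at all values of the parameters. A Chernoff bound
transfers the result to the conditional class probabilities, with no
linearization or Gaussian approximation. The same identities determine how
close synonyms become after one step of gradient descent.
\end{abstract}

\maketitle

A hierarchical task can have exponentially many inputs and still be learnable
from few examples. Cagnetta, Petrini, Tomasini, Favero and
Wyart~\cite{rhm} made this idea quantitative with the Random Hierarchy Model
(RHM), where a label is expanded into an input by $L$ levels of random rules.
Groups of features with the same parent, called \emph{synonyms}, have the
same correlation with the label. A learner who can measure these correlations
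can therefore merge synonyms and shorten the input. How large must the
training set be for the measurement to succeed?

The main theorem of Ref.~\cite{rhm} answers that the conditional class
probabilities have equal signal and noise at
\begin{equation}\label{eq:pc}
P_c\simeq n_c m^L .
\end{equation}
Its proof (Appendices B and C there) starts from the variance and three
covariances of the occurrences of features within the rules. It then derives
recursions for the moments of the numerator and of the denominator of a
conditional probability, expands the ratio, and subtracts one recursion from
the other. The fluctuations shared by all classes, which are generically the
largest, cancel only at this last stage.

In this paper, we work with \emph{differences} between symbols from the
start, so that the shared fluctuations never appear. After recalling the
model (Sec.~\ref{sec:model}) and stating the theorem
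(Sec.~\ref{sec:result}), we obtain the signal from a one-term recursion
(Sec.~\ref{ssec:signal}) and the noise from the variance of a sample mean
(Sec.~\ref{ssec:noise}). These two steps replace the whole moment
calculation. What remains is to divide by a denominator close to its mean
(Sec.~\ref{ssec:ratio}). Ref.~\cite{rhm} does so by a first-order expansion,
and our appendices bound the error. Finally, we derive the consequence for
one step of gradient descent (Sec.~\ref{ssec:gd}).

\subsection*{Relationship to other derivations}

The intuition that each level averages over $m$ choices is not new. The main
text of Ref.~\cite{rhm} reaches Eq.~\eqref{eq:pc} heuristically by treating
the $m^L$ choices along a branch as independent, and a similar picture is
used in Ref.~\cite{latents}. The choices are in fact dependent, since rules
are drawn without replacement and reused. Our argument shows that
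independence is not needed.

Connected correlations, which avoid ratios, were used in
Ref.~\cite{language} to study pairs of tokens by level-by-level moment
recursions, later extended to nonuniform rules~\cite{zipf}. The summary of
these results in Ref.~\cite{scaling} takes the input-label case from
Ref.~\cite{rhm}. On the rigorous side, Ren, Dandi, Krzakala and
Lee~\cite{ren} bound the signal from below and prove that layerwise training
learns the whole task from $m^{(1+o(1))L}$ examples. Their bound concerns a
harder problem and carries extra powers of $m$ and of the vocabulary size, so
it does not identify $P_c$.

Our tools are classical. The step across one level is a case of Neyman's
formula for the difference between the means of two randomly drawn
groups~\cite{neyman,urn}, which we prove by symmetry. The treatment of the
noise is standard in survey sampling~\cite{cochran}. The contribution here is
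to notice that Neyman's formula closes under iteration along the tree. The
only result used without proof is the Chernoff bound for sampling without
replacement~\cite{hoeffding}, stated in Appendix~\ref{app:den}.

\section{The Model and Its Correlations}\label{sec:model}

The parameters are integers $n_c,v,m,s,L\geq2$ with $mv\leq v^s$ and
$mn_c\leq v^s$. The root of an $s$-ary tree of depth $L$ carries one of $n_c$
labels, and every other node carries one of $v$ features. At each level above
the leaves, every symbol (label or feature) owns $m$ numbered rules, and each
rule is an $s$-tuple of features of the level below. The rules of a level are
drawn uniformly without replacement from the $v^s$ tuples, independently of
the other levels.

To generate a datum, choose the label uniformly, then expand each node with
one of its $m$ rules, chosen uniformly and independently. The input is the
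sequence of leaves. As no tuple has two parents, distinct choices give
distinct inputs. The data are thus uniform on a set of size
\begin{equation}\label{eq:pmax}
\Pm=n_c\,m^{1+s+\dots+s^{L-1}}\geq n_c m^{L+1}.
\end{equation}
A training set is a uniformly random subset of $P$ data. We write
$\avg{\cdot}$ for the average over the rules and $\E$ for the average over
training sets at fixed rules.

\paragraph{Features and patches.}
Fix a position in the input. We treat together the two kinds of local
observation $\mu$ considered in Ref.~\cite{rhm}:
\begin{itemize}
\item[\emph{i)}] a single leaf, for which we set $K=v$ and $h=L$;
\item[\emph{ii)}] a patch of $s$ sibling leaves, for which we set $K=mv$ and
$h=L-1$.
\end{itemize}
Here $K$ is the number of possible observations, and $h$ is the distance from
the root to the leaf or to the parent of the patch. In case \emph{ii)}, the
bottom rules are held fixed at an arbitrary value and $\mu$ is one of the
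$mv$ tuples they produce. In both cases $Km^h=vm^L$.

\paragraph{Two measures of correlation.}
Let $p(\alpha,\mu)$ be the fraction of data that have label $\alpha$ and
display $\mu$, and let $p(\mu)=\sum_\alpha p(\alpha,\mu)$. The conditional
class probability and the connected correlation are
\begin{equation}
f_\alpha(\mu)=\frac{p(\alpha,\mu)}{p(\mu)},\qquad
g_\alpha(\mu)=p(\alpha,\mu)-\frac{p(\mu)}{n_c}.
\end{equation}
We collect them into vectors $\bm f,\bm g\in\mathbb{R}^{n_c}$ and omit $\mu$
when it is fixed. Hats denote the same quantities measured on the training
set. Let $\bm e_\alpha$ be the coordinate vectors and $\bm u$ the vector with
all entries $1/n_c$. If its denominator vanishes, $\bm f$ or $\hat{\bm f}$ is
set to $\bm u$.

\section{Sample Size for Detecting Correlations}\label{sec:result}

As in Ref.~\cite{rhm}, the \emph{signal} is measured by the variance of a
correlation over the rules, and the \emph{noise} by the variance of its
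estimate over training sets. The theorem answers the following question.
\begin{itemize}
\item[\textbf{Q:}] \emph{At which training set size $P_c$ are signal and
noise equal?}
\end{itemize}
We use the abbreviations
\begin{align}
\gamma&=1-\frac1{n_c}, & \kappa&=\frac{v^s-v^{s-1}}{v^s-1},\nonumber\\
\rho&=\frac{\kappa^h}{n_c m^L}, & \theta&=\frac{\Pm-P}{P(\Pm-1)}.
\end{align}
Notice that $1-1/v<\kappa<1$. In all limits $s$ and $L$ are fixed,
$A\simeq B$ means $A/B\to1$, and $A\ll B$ means $A/B\to0$.

\paragraph{Connected correlations have an exact threshold.}
\emph{For all parameters and all $1\leq P\leq\Pm$,}
\begin{align}
\avg{\|\bm g\|^2}&=\frac{\gamma}{K}\,\rho,\label{eq:gsignal}\\
\avg{\E\|\hat{\bm g}-\bm g\|^2}&=\frac{\gamma}{K}\,\theta(1-\rho).
\label{eq:gnoise}
\end{align}
The two are equal at the real value
\begin{equation}\label{eq:exact}
P_c=\frac{1-\rho}{\rho+(1-2\rho)/\Pm}.
\end{equation}
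Since $m\to\infty$ forces $v\to\infty$, Eq.~\eqref{eq:pmax} gives
$P_c=n_cm^L[1+O(1/v+1/m)]$. Thus Eq.~\eqref{eq:pc} holds as $m\to\infty$,
however $n_c$ and $v$ scale.

\paragraph{Conditional probabilities have the same threshold.}
\emph{Let $v\to\infty$ with $m\geq qv$ for a constant $q>0$. If $h=1$, let
also $n_c\to\infty$. Then, for every label $\alpha$ and for
$K\ll P\ll\Pm$,}
\begin{align}
\Var_{\rm rules}[f_\alpha]&\simeq\frac{\gamma K}{n_c}\,\frac1{n_cm^L},
\label{eq:fsignal}\\
\avg{\Var_{\rm train}[\hat f_\alpha]}&\simeq\frac{\gamma K}{n_c}\,\frac1P.
\label{eq:fnoise}
\end{align}
\emph{Hence the ratio of signal to noise is asymptotic to $P/(n_cm^L)$, and
it tends to one if and only if $P\simeq n_cm^L$.}

This is the theorem of Ref.~\cite{rhm}. The limit taken there,
$m=qv^{s-1}$ with $v,n_c\to\infty$, is included, and for single features we
recover the variances $v/(n_c^2m^L)$ and $v/(n_cP)$. That work also writes
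the fluctuations as Gaussian variables. Only their variances enter $P_c$, and
we neither use nor claim a limit law.

\section{Exchanging Rules Determines the Threshold}\label{sec:proof}

\subsection{Signal From a Swap}\label{ssec:signal}

Start from the observed leaf, or from the parent of the observed patch, and
let $\beta_0$ be the feature that $\mu$ requires at this node. Let
$\phi_\ell(\beta)$ be the probability that the node carries $\beta_0$ when
its ancestor $\ell$ levels higher is set to $\beta$. Then $\phi_0$ is the
indicator of $\beta_0$ and
\begin{equation}\label{eq:average}
\phi_{\ell+1}(\beta)=\frac1m\sum_{r=1}^m\phi_\ell(X_{\beta,r}),
\end{equation}
where $X_{\beta,r}$ is the entry of the $r$-th rule of $\beta$ that lies on
the path to the node. Define $D_\ell$ as the mean of
$[\phi_\ell(\beta)-\phi_\ell(\beta')]^2$ over ordered pairs of distinct
symbols. In particular, $D_0=2/v$.

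Condition on the lower rules, which fix $\phi_\ell$, and take
$\beta\neq\beta'$. By Eq.~\eqref{eq:average},
\begin{align}
\phi_{\ell+1}(\beta)-\phi_{\ell+1}(\beta')&=\frac1m\sum_{r=1}^m d_r,
\nonumber\\
d_r&:=\phi_\ell(X_{\beta,r})-\phi_\ell(X_{\beta',r}).
\end{align}
Now swap the $r$-th rule of $\beta$ with the $r$-th rule of $\beta'$. This
preserves the distribution of the rules, reverses the sign of $d_r$, and
leaves every other $d_{r'}$ unchanged. Therefore $d_rd_{r'}$ has mean zero
for $r\neq r'$.

The two rules entering $d_r$ are a uniform pair of distinct tuples. They
differ at the relevant position with probability $\kappa$, and in that case
their entries are a uniform pair of distinct features. Therefore $d_r^2$ has
mean $\kappa D_\ell$. Adding the $m$ squares gives
\begin{equation}\label{eq:key}
\avg{D_{\ell+1}}=\frac{\kappa}{m}\avg{D_\ell}
\quad\Rightarrow\quad
\avg{D_h}=\frac2v\left(\frac{\kappa}{m}\right)^h.
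\end{equation}

It remains to restore the normalization. Let $\bar\phi_\ell$ be the mean of
$\phi_\ell$ over symbols. Given $\beta_0$, the observation is $\mu$ with
probability $v/K$, so
\begin{equation}\label{eq:pg}
p=\frac vK\,\bar\phi_h,\qquad
g_\alpha=\frac{v}{Kn_c}\left[\phi_h(\alpha)-\bar\phi_h\right].
\end{equation}
Since $\sum_\alpha[\phi_h(\alpha)-\bar\phi_h]^2=(n_c-1)D_h/2$,
\begin{equation}
\avg{\|\bm g\|^2}=\frac{\gamma}{K}\,\frac{v\kappa^h}{n_cKm^h}
=\frac{\gamma}{K}\,\rho,
\end{equation}
which is Eq.~\eqref{eq:gsignal}. Also, each $X_{\beta,r}$ is uniform, so
$\avg{\bar\phi_h}=\bar\phi_0=1/v$ and $\avg{p}=1/K$.

\subsection{Noise From a Sample Mean}\label{ssec:noise}

Consider $N\geq2$ vectors with mean $\bar{\bm z}$ and mean squared deviation
$\sigma^2$. The deviations sum to zero, so those of two distinct draws have
mean scalar product $-\sigma^2/(N-1)$. The mean $\hat{\bm z}$ of $k$ draws
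without replacement thus satisfies
\begin{equation}\label{eq:sampling}
\E\|\hat{\bm z}-\bar{\bm z}\|^2=\frac{N-k}{k(N-1)}\,\sigma^2.
\end{equation}
Assign to a datum with label $\alpha$ the vector $\bm e_\alpha-\bm u$ if it
displays $\mu$, and zero otherwise. The population mean is $\bm g$ and the
sample mean is $\hat{\bm g}$. As $\|\bm e_\alpha-\bm u\|^2=\gamma$,
\begin{equation}
\E\|\hat{\bm g}-\bm g\|^2=\theta\left(\gamma p-\|\bm g\|^2\right).
\end{equation}
Averaging over the rules proves Eq.~\eqref{eq:gnoise}, and with it
Eq.~\eqref{eq:exact}.

\subsection{From Correlations to Conditional Probabilities}
\label{ssec:ratio}

Assume now the hypotheses of Eqs.~\eqref{eq:fsignal} and~\eqref{eq:fnoise},
and set
\begin{equation}
Y=Kp,\qquad Q=\|\bm f-\bm u\|^2,\qquad R=\frac{n_cm^L}{K}.
\end{equation}
Then $Q\leq1$ and $R\geq qn_cm^{h-1}\to\infty$. The identity
$K\bm g=Y(\bm f-\bm u)$ turns Eq.~\eqref{eq:gsignal} into
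\begin{equation}
\avg{Y^2Q}=\gamma\kappa^h/R.
\end{equation}
To remove $Y^2$, fix $0<\varepsilon\leq1/2$ and let $B$ be the event
$|Y-1|>\varepsilon$. The Chernoff bound gives (Appendix~\ref{app:den})
\begin{equation}\label{eq:bad}
\avg{(1+Y^2)\,\mathbf 1_B}=o(1/R).
\end{equation}
Outside $B$ we have $|Y^2-1|\leq3\varepsilon$, so
\begin{equation}
\left|\avg{Y^2Q}-\avg{Q}\right|\leq3\varepsilon\avg{Q}+o(1/R).
\end{equation}
As $\varepsilon$ is arbitrary, $\kappa\to1$ and $\gamma\geq1/2$, we get
$\avg{Q}\simeq\gamma/R$. By symmetry among the labels,
$\avg{f_\alpha}=1/n_c$ and $\Var_{\rm rules}[f_\alpha]=\avg{Q}/n_c$. This
proves Eq.~\eqref{eq:fsignal}.

For the noise, $\hat{\bm f}$ is the mean of $\bm e_\alpha$ over the training
points that display $\mu$. Their number concentrates around $P/K$, so
Eq.~\eqref{eq:sampling} gives a total variance $\simeq\gamma K/P$, shared
equally by the labels. This is Eq.~\eqref{eq:fnoise}. The error terms are
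bounded in Appendix~\ref{app:noise}.

\subsection{Distance Between Synonyms After One Gradient Step}
\label{ssec:gd}

The threshold also controls the simplified network of Ref.~\cite{rhm}. This
network reads the one-hot encoding of a patch $\mu$ and outputs
$H^{-1}\sum_{j=1}^H\bm a_j\max(0,w_{j,\mu})$. The $\bm a_j\in\mathbb{R}^{n_c}$
are frozen independent standard Gaussian vectors, and all pre-activations
$w_{j,\mu}$ start at $1$. The initial softmax $\bm\pi$ is thus the same for
all inputs. One gradient step of size $H$ on the empirical cross-entropy
gives
\begin{equation}
w_{j,\mu}=1+\bm a_j\cdot
\left[\hat{\bm g}(\mu)+\hat p(\mu)(\bm u-\bm\pi)\right].
\end{equation}
As $H\to\infty$, the law of large numbers gives $\bm\pi\to\bm u$ and
$H^{-1}\sum_j\bm a_j\bm a_j^{\top}\to I$. Hence, almost surely,
\begin{equation}
\frac1H\sum_j(w_{j,\mu}-w_{j,\nu})^2\to
\Delta:=\|\hat{\bm g}(\mu)-\hat{\bm g}(\nu)\|^2.
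\end{equation}
For $\mu\neq\nu$, apply Eq.~\eqref{eq:sampling} to the vector equal to
$\bm e_\alpha-\bm u$ on data displaying $\mu$, to its opposite on data
displaying $\nu$, and to zero otherwise:
\begin{equation}
\E\Delta=(1-\theta)\|\bm g(\mu)-\bm g(\nu)\|^2
+\theta\gamma\,[p(\mu)+p(\nu)].
\end{equation}
The second term averages to $2\theta\gamma/K$. For synonyms, the first
vanishes by Eq.~\eqref{eq:pg}. For other pairs, note that the $v$ values of
$\bm g$, one for each parent, are exchangeable and sum to zero. Thus
$\avg{\bm g(\mu)\cdot\bm g(\nu)}=-\avg{\|\bm g\|^2}/(v-1)$, and the first
term averages to $2(1-\theta)\gamma\rho v/[K(v-1)]$. Dividing,
\begin{equation}\label{eq:sens}
\frac{\avg{\E\Delta}_{\text{synonyms}}}{\avg{\E\Delta}_{\text{others}}}
=\left[1+\frac{v}{v-1}\,\frac{\rho\,(P-1)}{1-P/\Pm}\right]^{-1}
\end{equation}
for all parameters and $P<\Pm$. For $m\to\infty$ and $P\ll\Pm$, this ratio
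is $\simeq1/(1+P/P_c)$. It is a version of the synonymic sensitivity of
Ref.~\cite{rhm} for fixed pairs of patches, with numerator and denominator
averaged separately. In this sense, the representation becomes invariant to
synonyms precisely when $P\gg P_c$.

\section{Conclusion}

Why does each level cost a factor $m$ in data? The difference between the
likelihoods of two symbols is an average of $m$ terms, and exchanging rules
shows that these terms are orthogonal. The resulting recursion,
Eq.~\eqref{eq:key}, contains all the dependence of the signal on depth. The
absence of ambiguity, which is responsible for the covariances between
different symbols in the original calculation, survives only in the constant
$\kappa$.

The theorem concerns the threshold $P_c$ for correlations. Its agreement with
the sample complexity of deep networks trained end to end is an experimental
finding of Ref.~\cite{rhm}, and is proved neither there nor here.

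\appendix

\section{Concentration of the Denominator}\label{app:den}

Here we prove Eq.~\eqref{eq:bad}. Let $W$ be the sum of a fixed number of
draws without replacement from a list of numbers in $[0,b]$, and let $\bar W$
be its mean. For every $t>0$,
\begin{equation}\label{eq:chernoff}
\prob{|W-\bar W|>t\bar W}\leq
2\exp\left(-\frac{t^2}{2+t}\,\frac{\bar W}{b}\right).
\end{equation}
This is the usual multiplicative Chernoff bound. It applies because the
exponential moments of $W$ are at most those for draws with replacement
(Theorem~4 of Ref.~\cite{hoeffding}).

Recall that $Y=v\bar\phi_h$. Given the lower rules,
Eq.~\eqref{eq:average} shows that $n\bar\phi_{\ell+1}$ is a sum of $n$ draws
without replacement from a list with mean $\bar\phi_\ell$ and maximum
$\max\phi_\ell$. Here $n=mn_c$ at the last step and $n=mv$ at the others.

\paragraph{One level, $h=1$.}
The variable $RY=mn_c\bar\phi_1$ is a sum of zeros and ones with mean $R$.
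Split $B$ into the events $j\varepsilon<|Y-1|\leq(j+1)\varepsilon$ with
$j\geq1$, on which $Y\leq j+1$. By Eq.~\eqref{eq:chernoff},
\begin{equation}
\avg{(1+Y^2)\mathbf 1_B}\leq
2\sum_{j\geq1}\left[1+(j+1)^2\right]e^{-j\varepsilon^2R/3},
\end{equation}
which is $o(1/R)$ as $R\to\infty$.

\paragraph{Several levels, $h\geq2$.}
Each $m\phi_1(\beta)$ is a sum of zeros and ones with mean $m/v$.
Equation~\eqref{eq:chernoff} with $t=\sqrt v$ gives $\max\phi_1\leq2/\sqrt v$,
except with probability at most $2ve^{-q\sqrt v/3}$. Averaging cannot
increase a maximum, so the bound then holds for every $\phi_\ell$ with
$\ell\geq1$.

Next, fix $0<t<1$ so small that
$(1\pm t)^h\in[1-\varepsilon,1+\varepsilon]$. Say that step $\ell$ fails if
$|\bar\phi_{\ell+1}-\bar\phi_\ell|>t\bar\phi_\ell$. The event $B$ requires
one of the steps $0,\dots,h-1$ to fail. At step $0$,
Eq.~\eqref{eq:chernoff} applies with $\bar W/b=m\geq qv$. At a later step,
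suppose that the bound on the maximum holds and that no earlier step has
failed. Both conditions depend only on the lower rules. Then
$\bar\phi_\ell\geq1/(2v)$ and
\begin{equation}
\frac{\bar W}{b}\geq m\cdot\frac1{2v}\cdot\frac{\sqrt v}{2}
\geq\frac{q\sqrt v}{4}.
\end{equation}
A union bound gives $\prob{B}\leq2(v+h)e^{-c\sqrt v}$, with $c>0$ depending
only on $q$, $h$ and $\varepsilon$. Since $Y\leq v$ and $R\leq v^{sh}$,
Eq.~\eqref{eq:bad} follows.

\section{Noise of the Conditional Probabilities}\label{app:noise}

Here we complete the proof of Eq.~\eqref{eq:fnoise}. Fix the rules, and let
$V=\sum_\alpha\Var_{\rm train}[\hat f_\alpha]$. If $p=0$, then $V=0$.
Otherwise $p\geq1/(n_cm^L)$, because the label and $L$ choices of rules
determine the observation.

Among the $N=p\Pm\geq2$ data that display $\mu$, let $k$ belong to the
training set. Its mean is $\bar k=Pp$, and it obeys Eq.~\eqref{eq:chernoff}
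with $b=1$. Given $k\geq1$, these points are a uniform subset of the $N$.
Thus $\hat{\bm f}$ is conditionally unbiased, and Eq.~\eqref{eq:sampling}
with $\sigma^2=1-\|\bm f\|^2=\gamma-Q$ gives
\begin{equation}\label{eq:givenk}
\E\left[\|\hat{\bm f}-\bm f\|^2\,\middle|\,k\right]
=(\gamma-Q)\frac{N-k}{k(N-1)}\leq\frac1k.
\end{equation}
For $k=0$ the squared error is $Q\leq1$. Subtracting the squared bias, which
comes only from this case,
\begin{equation}\label{eq:bias}
V=\E\|\hat{\bm f}-\bm f\|^2-Q\prob{k=0}^2.
\end{equation}

\paragraph{Atypical rules.}
For any rules with $p>0$, Eq.~\eqref{eq:chernoff} with $t=1/2$ yields
\begin{equation}
V\leq\frac{2}{\bar k}+2e^{-\bar k/10}\leq\frac{10}{\bar k}
\leq10R\,\frac KP.
\end{equation}
By Eq.~\eqref{eq:bad}, the event $B$ contributes $o(K/P)$ to $\avg V$.

\paragraph{Typical rules.}
Outside $B$, the mean $\bar k=YP/K$ is within a factor $1\pm\varepsilon$ of
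$P/K\to\infty$. The event $|k-\bar k|>\varepsilon\bar k$, which includes
$k=0$, has probability at most $2e^{-\varepsilon^2P/(6K)}=o(K/P)$. On its
complement, $k=[1+O(\varepsilon)]P/K$ and $k/N\leq2P/\Pm\to0$. By
Eqs.~\eqref{eq:givenk} and~\eqref{eq:bias}, uniformly over these rules,
\begin{equation}
V=\left[\gamma-Q+O(\varepsilon)+o(1)\right]\frac KP.
\end{equation}
Finally, $\prob{B}\to0$, $\avg Q\simeq\gamma/R\to0$, and $\varepsilon$ is
arbitrary. Hence $\avg V\simeq\gamma K/P$. By symmetry each label accounts
for a fraction $1/n_c$ of $\avg V$, which proves Eq.~\eqref{eq:fnoise}.

\end{document}
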